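# EXACT COPULA MARGINS FROM FEW LATENT VARIABLES: GENERATORS OF STRENGTH $t$

Claude

*Autonomous unpublished manuscript*

*Abstract:* A smooth generator with $k<d$ inputs has a singular law, so it cannot reproduce a $d$-dimensional copula density. We ask whether it can still reproduce all $k$-dimensional margins exactly, as an orthogonal array does for a full factorial. We prove that it can. For every smooth positive copula density and every $2\le t<d$, some smooth function of $t$ Gaussian variables has the same $t$-dimensional margins, and fewer variables never suffice. For regular copulas that are bounded below, a Lipschitz function of $t$ uniform variables suffices. For regular factor copulas with any number of factors, the least possible slope with $k\ge4t+10$ inputs is $d^{\Theta(t/k)}$, so bounded slopes require a latent dimension of order $\log d$. With $t$ inputs, an orthogonal array-based Latin hypercube of strength $t$ estimates sums of $t$-variable terms without bias and with variance $o(1/n)$. No analytic generator with a density and dependent coordinates achieves this variance for all such sums.

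## 1. Introduction

Many quantities computed from a copula model involve only a few variables at a time. The variance of a portfolio and the expected number of pairs of joint defaults depend only on the bivariate margins. Portfolio skewness and kurtosis depend only on margins of order three and four. For independent inputs, orthogonal arrays exploit this structure by balancing all projections onto $t$ coordinates.

Quasi-random samples from a copula are obtained by transforming a space-filling design. The transformation may be the inverse Rosenblatt map (Cambou, Hofert and Lemieux, 2017) or a trained network (Hofert, Prasad and Zhu, 2021). Wang, Huang, Zhou and Liu (2024) feed orthogonal array-based Latin hypercubes into a generator whose latent dimension $k$ may be smaller than $d$. They report good results for $d=200$ and $k=64$. Their total variation bound cannot account for this case, since the output then lies in a Lebesgue null set. Their two ingredients suggest a different question. *Can a generator with $k<d$ inputs itself have a strength, in the sense that all its low-dimensional margins are exactly those of the copula?*

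Earlier work on small latent spaces concerns the full law. Networks can approximate it in Wasserstein distance (Bailey and Telgarsky, 2018; Yang, Li and Wang, 2022). Space-filling curves can reproduce it, with variance of order $n^{-1-2/d}$ for Lipschitz integrands in the uniform case (He and Owen, 2016). A map of $[0,1]^k$ onto $[0,1]^d$ has Hölder exponent at most $k/d$, and this exponent is attained (Badger and Palmer, 2026; Shchepin, 2026).

Exact matching of margins is classical for product measures, where $t$-wise independent variables come from linear maps (Joffe, 1974). For finite alphabets, Koller and Megiddo (1994) construct small sample spaces with prescribed probabilities. Gladkov, Kolesnikov and Zimin (2022) study measures with prescribed $t$-dimensional margins and give special examples carried by surfaces. Ghazi, Kamath and Raghavendra (2018) reduce the Gaussian input dimension of a pair of functions while approximately preserving their joint law. We know of no earlier result that matches the margins of a general dependent density exactly by a regular map of dimension $t$.

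This paper makes four contributions. (a) Exactly $t$ latent variables are needed to match all $t$-dimensional margins of a smooth positive copula density by a smooth generator. (b) Under regularity on the closed cube, the map can be taken Lipschitz on $[0,1]^t$. (c) For factor copulas, we determine the trade-off between slope and latent dimension up to an absolute constant in the exponent. (d) These singular generators let an array of strength $t$ remove the leading variance term of every sum of $t$-variable functions. Analytic generators with a density can do so only under independence.

Section 2 gives the definitions, Section 3 states the results, Section 4 discusses examples, and Section 5 concludes. The proofs are in the Supplementary Materials at the end.

## 2. Preliminaries

### 2.1 Problem Setting and Copulas

Throughout, $2\le t<d$. We identify a copula $C$ with its probability measure, and write $\Pi$ for the independence copula. For $S\subset\{1,\dots,d\}$, a subscript $S$ selects coordinates, rows or a margin. Two finite signed measures are *$t$-equivalent*, written $\sigma\sim\sigma'$, if $\sigma_S=\sigma'_S$ whenever $|S|\le t$.

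**Definition 1.** A map $\phi:[0,1]^k\to[0,1]^d$ has *strength $t$ for $C$* if the law of $\phi(V)$ is $t$-equivalent to $C$, where $V$ is uniform. The same term applies to a generator $G$ on $\mathbb R^k$ with standard Gaussian input. In that case $\phi=G\circ\Phi^{-1}$, with the normal distribution function $\Phi$ applied coordinatewise.

**Definition 2.** An integrand has *order $t$* if $\Psi(u)=\sum_{|S|\le t}\Psi_S(u_S)$ with $\Psi_S\in L^2(C_S)$.

For such an integrand, a map of strength $t$ gives exactly the mean $\mu=\int\Psi\,dC$. If $C$ has a density, no locally Lipschitz map with $k<t$ has strength $t$, because the image of $\phi_S$ is null when $|S|=t$.

The independence copula provides a model case. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\tau(x)=2\,\mathrm{dist}(x,\mathbb Z)$, applied coordinatewise. Let $A$ be the $d\times t$ matrix with rows $(1,i,\dots,i^{t-1})$. Every $A_S$ with $|S|=t$ is invertible, so $v\mapsto\tau(Av)$ has strength $t$ for $\Pi$. Under dependence this construction is no longer available, and $d$ functions of $t$ variables must satisfy $\binom dt$ equations between densities.

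### 2.2 Space-Filling Designs

An orthogonal array $OA(n,s^k,t)$ is an $n\times k$ array on $s$ symbols in which any $t$ columns show all $t$-tuples equally often. We take $n=s^t$.

The *OA-based Latin hypercube design* (LHD) of Tang (1993) randomizes the columns independently. In each column, the symbols are assigned at random to the $s$ equal intervals of $[0,1]$. The $n/s$ rows with a given symbol are assigned at random to the $n/s$ equal subintervals of its interval. Each entry is then drawn uniformly from its subinterval. The resulting points $v_1,\dots,v_n$ define the estimator
$$\hat\mu_n=\frac1n\sum_{a=1}^n\Psi(\phi(v_a)).$$

## 3. Methodology

### 3.1 Generators with $t$ Latent Variables

The first result places no restriction on the tails of the copula.

**Theorem 1.** *Suppose that $C$ has a positive $C^\infty$ density on $(0,1)^d$. Then there is a $C^\infty$ generator $G:\mathbb R^t\to(0,1)^d$ of strength $t$ for $C$. Moreover, $G_S$ is a local diffeomorphism whenever $|S|=t$.*

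The generator parametrizes a helicoid whose axis drifts slowly. Its turns form parallel sheets, on which the mass of $C$ is deposited in stages. The theorem gives a total variation statement for networks that remains valid when $k<d$.

**Corollary 1.** *Under the same assumption, let $\varepsilon>0$. There is a network with $t$ Gaussian inputs, one softplus hidden layer and a sigmoid output layer, all of whose $t$-dimensional margins are within $\varepsilon$ of those of $C$ in total variation.*

Theorem 1 allows infinitely many sheets. A Lipschitz map of the cube has finite area, and its construction relies on the following assumptions.

(A.1) $C\ge\kappa\Pi$ as measures, for some $\kappa>0$.

(A.2) For $|S|=t$, the margin $C_S$ has a density whose partial derivatives of order at most two in each variable are continuous on $[0,1]^t$.

**Theorem 2.** *Under (A.1) and (A.2), there is a Lipschitz map $\phi:[0,1]^t\to[0,1]^d$ of strength $t$ for $C$.*

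Some lower bound is needed here. If $\phi$ is Lipschitz on $[0,1]^t$, each small ball of radius $r$ centered in the support of $C_S$ has mass at least a constant times $r^t$. The Clayton copula with positive parameter violates this near the boundary. The main step in the proof shows that finitely many parallel sheets can correct *every* regular error in the margins. This is a small-divisor problem.

### 3.2 Latent Dimension and Slope

Let $L_k(C)$ be the infimum of $\max_{i,l}\|\partial_l\phi_i\|_\infty$ over Lipschitz maps on $[0,1]^k$ of strength $t$ for $C$. To study its growth in $d$, we need a class of copulas whose regularity does not depend on $d$. We use factor copulas (Krupskii and Joe, 2013), with density
$$c(u)=\int_{[0,1]^m}\prod_{i=1}^df_i(u_i\mid x)\,dx .$$
The number $m$ of factors is arbitrary. For some $B\ge1$, we assume the following.

(A.3) Each $f_i(\cdot\mid x)$ is a probability density in $C^{4t}[0,1]$, with $f_i\ge1/B$ and $|\partial_u^jf_i|\le B$ for $0\le j\le4t$. Also, $|f_i(u\mid x)-f_i(u\mid x')|\le B\|x-x'\|_\infty$.

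**Theorem 3.** *There is a constant $K$, depending only on $t$ and $B$, such that every factor copula satisfying (A.3) obeys*
$$K^{-1}d^{\lfloor t/2\rfloor/k}\le1+L_k(C)\le K\,d^{12t/k}.$$
*The lower bound holds for all $k$, and the upper bound for $k\ge4t+10$.*

Fix $t$, $B$ and a sufficiently large bound on the slopes. Theorem 3 shows that the least latent dimension giving strength $t$ is then of order $\log d$, whatever the number of factors. A Lipschitz map reproducing the full law needs $k\ge d$.

The lower bound is a continuous version of the bound of Rao (1947), and its exponent is attained for $t=2$ and $C=\Pi$. Indeed, for $k\ge2$, at least half of the vectors in $\{1,\dots,R\}^k$ are primitive, and distinct primitive vectors $a_i$ give pairwise independent variables $\tau(a_i\cdot V)$. Hence $1+L_k(\Pi)\asymp d^{1/k}$.

### 3.3 Statistical Error Analysis

**Theorem 4.** *Let $\hat\mu_n$ be computed from an OA-based LHD of strength $t$, with $n=s^t\to\infty$.*

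1. *Let $k=t$, and let $\phi$ have strength $t$ for $C$. For every $\Psi$ of order $t$,*
$$E\hat\mu_n=\mu,\qquad \operatorname{var}(\hat\mu_n)=o(n^{-1}).$$
*If $\phi$ and $\Psi$ are Lipschitz, then $\operatorname{var}(\hat\mu_n)=O(n^{-1-2/t})$.*

2. *Let $k$ be any fixed dimension, and let $\phi$ be real analytic on $(0,1)^k$. Suppose that $\phi(V)$ has a density on $[0,1]^d$ and that its coordinates are not independent. Then some monomial $\Psi$ in at most $t$ variables satisfies*
$$\liminf n\operatorname{var}(\hat\mu_n)>0 .$$

Part 2 covers every softplus or sigmoid network with Gaussian input whose output is dependent and has a density. Such a generator necessarily turns some $t$-variable function of its outputs into a higher-order interaction of its inputs. Theorem 2(2) of Wang et al. (2024) states a design error of $o(n^{-1/2})$ without reference to the strength. For these networks, that rate fails in mean square even on integrands of order $t$. The singular generators of Theorems 1 and 2 attain it with no bias.

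## 4. Examples

Theorem 1 applies to nondegenerate Gaussian and Student copulas, and to Clayton and Gumbel copulas with positive dependence. Theorem 2 applies to any density that is smooth and positive on the closed cube, such as a Frank copula with positive parameter.

Consider $d=200$ assets with one of these copulas and finite fourth moments. Two latent variables reproduce all $19{,}900$ bivariate margins. An $s\times s$ design in the square then estimates the second moment of every portfolio without bias and with variance $o(1/n)$. Under Theorem 2, every Lipschitz integrand of order two has variance $O(n^{-2})$. The expected shortfall of a sum is not an integrand of low order, and the results make no claim about it.

## 5. Concluding Remarks

A latent dimension $k<d$ rules out the full copula density but is compatible with all of its $k$-dimensional margins. This suggests training low-dimensional generators against margins when the quantities of interest have low order.

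The results are existence theorems, and we do not claim that adversarial training finds these generators. Theorems 1 and 2 give no explicit derivative bounds, so the constants in Theorem 4 may grow quickly with $d$. The exact exponent in Theorem 3 remains open for general factor copulas.

## Supplementary Materials

We identify an integrable function with the measure that it defines, and write $X_\#w$ for a push-forward. Constants $K$ may change from line to line.

### S1. Proofs of Theorem 1 and Corollary 1

The first lemma is a smooth form of the signed extension theorem of Gladkov et al. (2022, Theorem 3.5).

**Lemma S1.** *Let $R\ge1$, and let $\sigma$ be a signed measure on $[-R,R]^d$ whose $t$-dimensional margins have densities in $C^\infty(\mathbb R^t)$. There is a smooth function $\Lambda\sigma\sim\sigma$, supported in $[-R,R]^d$, with $\|\Lambda\sigma\|_\infty\le K_R\max_{|S|=t}\|\sigma_S\|_\infty$.*

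*Proof.* Fix a smooth probability density $\beta$ supported in $[-1,1]$. Let $Q_i$ integrate out $x_i$ and then multiply by $\beta(x_i)$. These operators commute. Set
$$\Lambda\sigma=\sum_{|S|\le t}\ \prod_{i\in S}(I-Q_i)\prod_{i\notin S}Q_i\,\sigma .$$
This is a linear combination of the functions $\sigma_T(x_T)\prod_{i\notin T}\beta(x_i)$ with $|T|\le t$, which gives smoothness, the support and the bound. The difference $\sigma-\Lambda\sigma$ is the same sum over $|S|>t$. Each of its terms vanishes when any coordinate in $S$ is integrated out. ∎

*Proof of Theorem 1.* Applying $\Phi^{-1}$ to each coordinate turns $C$ into a smooth positive density $f$ on $\mathbb R^d$.

**Step 1: the surface.** For $p=(\theta,\rho_1,\dots,\rho_{t-1})\in\mathbb R^t$, put $r=1+e^{\rho_1}$ and
$$h(p)=(r\cos\theta,\ r\sin\theta,\ \rho_2,\dots,\rho_{t-1}),\qquad X(p)=Ah(p)+y(\theta).$$
The smooth curve $y$ in $\mathbb R^d$ is constructed below. The columns of $Dh$ are nonzero and orthogonal, and the first has length $r>1$. Hence $DX_S$ is invertible whenever $|S|=t$ and $|A_S^{-1}y_S'|<1$. Fix $\varepsilon_0>0$ such that $|y'|\le\varepsilon_0$ ensures this for all such $S$. By a partition of unity, $X_\#w$ then has smooth $t$-dimensional margins for every $w\in C_c^\infty(\mathbb R^t)$.

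**Step 2: depositing the mass.** At stage $j$ we have the following objects:

- a number $\theta_j\ge j$, and the curve $y$ on $(-\infty,\theta_j]$, constant near $\theta_j$ and with $|y'|\le\varepsilon_0$;
- a nonnegative $w_j\in C_c^\infty(\{\theta<\theta_j\})$;
- a smooth positive function $f_j$ on $\mathbb R^d$.

They satisfy
$$X_\#w_j+f_j\sim f,\qquad \int f_j\le(3/4)^j. \tag{S.1}$$
We start with $\theta_0=0$, $y=0$, $w_0=0$ and $f_0=f$.

Choose $g\in C_c^\infty$ with $0\le g\le f_j/2$ and $\int g\ge\frac13\int f_j$. Complete $A$ to a square matrix $[A,A']$ of determinant $\pm1$. For $\delta>0$, define
$$g^\delta=\delta^{d-t}\sum_{m\in\mathbb Z^{d-t}}(v\mapsto Av+\delta A'm)_\#\,g(Av+\delta A'm).$$
This measure lives on finitely many parallel planes, inside the support of $g$. For $|S|=t$, its marginal density at $x_S$ is
$$\frac{\delta^{d-t}}{|\det A_S|}\sum_m g\big(AA_S^{-1}(x_S-\delta A'_Sm)+\delta A'm\big).$$
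This is a Riemann sum for $g_S(x_S)$, and it converges uniformly as $\delta\to0$. The function $f_j-g$ is bounded below on compact sets. By Lemma S1, we can therefore fix $\delta$ so that
$$f_j'=f_j-g+\Lambda(g-g^\delta)$$
is positive and $\int f_j'<\frac34\int f_j$.

On each of these planes, choose a point $y_m$ such that the support of $g$ on the plane lies in $y_m+A\{v:v_1>1\}$. Extend $y$ slowly, up to some $\theta_{j+1}\ge\theta_j+1$, so that it rests at each $y_m$ on its own interval of the form $|\theta-2\pi l|\le\pi/2$, with $l\in\mathbb Z$. Keep it constant near $\theta_{j+1}$. Over the interior of such an interval, $h$ is a diffeomorphism onto an open set containing $\{v_1>1\}$. Thus $g^\delta=X_\#w_j'$ for some nonnegative $w'_j\in C_c^\infty(\{\theta_j<\theta<\theta_{j+1}\})$.

Choose a nonnegative $b_j\in C_c^\infty(\{\theta<\theta_{j+1}\})$ that is positive on $[-j,j]^t$, and set
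$$w_{j+1}=w_j+w_j'+b_j,\qquad f_{j+1}=f_j'-\Lambda(X_\#b_j).$$
After multiplying $b_j$ by a small constant, $f_{j+1}$ is positive and (S.1) holds at stage $j+1$. We may also assume that the derivatives of $b_j$ of order at most $j$ are bounded by $2^{-j}e^{-|p|}$.

**Step 3: the generator.** The increasing limit $w=\lim w_j$ is positive, and (S.1) gives $X_\#w\sim f$. In particular, $\int w=1$. On each half-space $\{\theta\le\theta_j\}$, the function $w$ is smooth and each of its derivatives is $O(e^{-|p|})$. Therefore the successive conditional distribution functions of $\theta,\rho_1,\dots,\rho_{t-1}$ are smooth, with positive densities. The inverse Rosenblatt map, composed with $\Phi$, is then a diffeomorphism $H$ of $\mathbb R^t$ carrying the standard Gaussian law to $w$. Take $G=\Phi\circ X\circ H$. ∎

*Proof of Corollary 1.* Networks with one hidden layer and a non-polynomial $C^1$ activation approximate any $C^1$ function, together with its gradient, uniformly on compact sets (Pinkus, 1999, Theorem 4.1). Applying this to $\operatorname{logit}\circ\,G$ gives networks $G_j\to G$ locally in $C^1$.

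Apart from an arbitrarily small mass, the Gaussian law is a finite sum of continuous weights, each supported inside a small ball. We choose the balls so that every $G_S$, and every $(G_j)_S$ with $j$ large, is a diffeomorphism on each ball. By the change of variables formula, the image densities of each weight converge pointwise. Scheffé's lemma gives convergence in total variation. ∎

### S2. Proof of Theorem 2

Write $e(x)=e^{2\pi ix}$ and $\langle\xi\rangle=1+|\xi|$. Let $\mathcal E\subset\mathbb Z^d$ consist of the vectors with at most $t$ nonzero entries. Measures on $\mathbb T^d$ are $t$-equivalent exactly when their Fourier coefficients agree on $\mathcal E$. For a measure $\sigma$ on $\mathbb T^d$ and a function $w$ on $\mathbb T^t$, put
$$\|\sigma\|=\sum_{\xi\in\mathcal E}\langle\xi\rangle^{1/2}|\hat\sigma(\xi)|,\qquad \|w\|_*=\sum_{\eta\in\mathbb Z^t}\langle\eta\rangle^{1/4}|\hat w(\eta)| .$$
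Since every $A_S$ with $|S|=t$ is invertible, $|A^\top\xi|\asymp|\xi|$ on $\mathcal E$. For the same reason, each fibre of $A^\top$ in $\mathcal E$ has at most $D=\binom dt$ elements.

**Lemma S2.** *There are points $y_1,\dots,y_N\in\mathbb T^d$ and a constant $K_0$ with the following property. For every signed measure $\sigma$ with $\|\sigma\|<\infty$, there are real functions $w_j$ on $\mathbb T^t$ such that*
$$\sum_{j=1}^N(v\mapsto Av+y_j)_\#w_j\sim\sigma,\qquad \sum_{j=1}^N\|w_j\|_*\le K_0\|\sigma\|.$$

*Proof.* Put $\delta_\xi=\delta\langle\xi\rangle^{-1/(4D)}$ with $0<\delta<1$. Call $\alpha\in\mathbb T^d$ *good for* $\xi\in\mathcal E$ if
$$|e(-\zeta\cdot\alpha)-e(-\xi\cdot\alpha)|\ge\delta_\xi$$
for every other $\zeta$ in the fibre of $\xi$. A uniformly distributed $\alpha$ fails to be good with probability at most $D\delta_\xi$. Fix an integer $R>4Dt$. As $\mathcal E$ is a finite union of lattices of rank $t$, we have $\sum_{\xi\in\mathcal E}(D\delta_\xi)^R<1$ for small $\delta$. Hence there are $\alpha_1,\dots,\alpha_R$ such that every $\xi$ has a good point among them. Let the $y_j$ be the points $l\alpha_r$ with $0\le l<D$ and $1\le r\le R$.

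Fix $\xi$ and a good $\alpha=\alpha_r$. Taking the product over the other elements $\zeta$ of its fibre, define
$$P(z)=\prod_\zeta\frac{z-e(-\zeta\cdot\alpha)}{e(-\xi\cdot\alpha)-e(-\zeta\cdot\alpha)}=\sum_{l<D}b_lz^l .$$
Then $\sum_l|b_l|\le(2/\delta_\xi)^D=K\langle\xi\rangle^{1/4}$. Place the weight $b_l\,e(A^\top\xi\cdot v)$ on the sheet $Av+l\alpha$, for each $l$. At $\zeta\in\mathcal E$, the resulting measure has Fourier coefficient
$$\mathbf 1\{A^\top\zeta=A^\top\xi\}\,P(e(-\zeta\cdot\alpha))=\mathbf 1\{\zeta=\xi\}.$$
The $\|\cdot\|_*$ norms of these weights sum to at most $K\langle\xi\rangle^{1/2}$. Multiply by $\hat\sigma(\xi)$, sum over $\xi\in\mathcal E$, and take real parts. ∎

The next lemma is a version of results of Moser (1965) and Dacorogna and Moser (1990).

**Lemma S3.** *If $w$ is a positive probability density on $\mathbb T^t$ with $\|w\|_*<\infty$, then some Lipschitz map $H:\mathbb T^t\to\mathbb T^t$ carries the uniform law to $w$.*

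*Proof.* Let $w^{(j)}$ be the Fourier sum of $w$ over $|\eta|\le2^j$. These sums converge uniformly, so they exceed $\frac12\min w$ for $j\ge j_0$. Redefine $w^{(j_0-1)}=1$. For $j\ge j_0-1$ and $0\le\lambda\le1$, put
$$b_j=\nabla\Delta^{-1}(w^{(j)}-w^{(j+1)}),\qquad \rho_\lambda=(1-\lambda)w^{(j)}+\lambda w^{(j+1)}.$$
Since $\partial_\lambda\rho_\lambda+\operatorname{div}b_j=0$, the time-one flow of $b_j/\rho_\lambda$ carries $w^{(j)}$ to $w^{(j+1)}$. The Fourier series give
$$\|b_j\|_\infty\le K2^{-5j/4},\qquad\|\nabla b_j\|_\infty\le K2^{-j/4},\qquad\|\nabla\rho_\lambda\|_\infty\le K2^j .$$
This flow therefore moves points by at most $K2^{-5j/4}$ and has Lipschitz constant at most $\exp(K2^{-j/4})$. The successive compositions are uniformly Lipschitz and converge uniformly to the required map. ∎

*Proof of Theorem 2.* Let $U$ have law $C$, and let $\nu$ be the law on $\mathbb T^d$ of $(\pm U_i/2)_{i\le d}$ with independent fair signs. Then $\tau_\#\nu=C$, and $\nu$ dominates $\kappa$ times the uniform law. Also $\hat\nu(\xi)=E\prod_i\cos(\pi\xi_iU_i)$. Two integrations by parts in each variable, using (A.2), give $|\hat\nu(\xi)|\le K\prod_i(1+|\xi_i|)^{-2}$ on $\mathcal E$. Thus $\|\nu\|<\infty$.

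**Step 1: cutoffs.** Take $N$, $y_j$ and $K_0$ from Lemma S2, and put $q=3(N+1)$. The arcs $I_j=[3j/q,(3j+2)/q]$, for $0\le j\le N$, are disjoint. Choose a nonnegative $\chi\in C_c^\infty(0,2)$ whose integer translates sum to one. Let $\chi_j(\theta)=q\chi(q\theta-3j)$ on $I_j$, and $\chi_j=0$ elsewhere. Then $0\le\chi_j\le q$, and
$$\int_{\mathbb T}\chi_j(\theta)F(\theta)\,d\theta=\int_{\mathbb T}F(\theta)\,d\theta\quad\text{for every $1/q$-periodic }F. \tag{S.2}$$
Put $\varepsilon=\kappa/(8qK_0)$. By dominated convergence, some Fejér mean $p$ of $\nu$ satisfies $\|\nu-p\|\le\varepsilon$. It is a trigonometric polynomial with $p\ge\kappa$.

**Step 2: matching $p$ in dimension $t+1$.** Only finitely many pairs $\zeta\ne\xi$ satisfy $\hat p(\zeta)\ne0$, $\xi\in\mathcal E$ and $A^\top\zeta=A^\top\xi$. Choose $b\in\mathbb Z^d$ with $(\zeta-\xi)\cdot b\ne0$ for all of them. Choose a smooth closed curve $y:\mathbb T\to\mathbb T^d$ with $y(\theta)=q\theta b$ on $I_0$, and $y=y_j$ on $I_j$ for $j\ge1$. On $\mathbb T\times\mathbb T^t$, define
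$$W(\theta,v)=\frac\kappa2+\chi_0(\theta)\,p_0(Av+y(\theta)),\qquad p_0=p-\frac\kappa2 .$$
Then $W\ge\kappa/2$. Its push-forward under $(\theta,v)\mapsto Av+y(\theta)$ has, at $\xi\in\mathcal E$, the Fourier coefficient
$$\frac\kappa2\mathbf 1\{\xi=0\}+\sum_{\zeta:A^\top\zeta=A^\top\xi}\hat p_0(\zeta)\int\chi_0(\theta)\,e\big(q\theta(\zeta-\xi)\cdot b\big)\,d\theta=\hat p(\xi), \tag{S.3}$$
by (S.2).

**Step 3: removing one dimension.** Let $M$ be a large multiple of $q$. For $(\theta,v')\in\mathbb T\times\mathbb T^{t-1}$, put
$$X(\theta,v')=A(M\theta,v')+y(\theta),\qquad \nu_M=X_\#W(\theta,M\theta,v').$$
Write $W(\theta,v)=\sum_\eta W_\eta(\theta)e(\eta\cdot v)$, a finite sum with smooth coefficients. Integration in $v'$ gives
$$\hat\nu_M(\xi)=\sum_\eta\sum_{m\in\mathbb Z}\mathbf 1\{\eta-A^\top\xi=(m,0,\dots,0)\}\int W_\eta(\theta)\,e\big(Mm\theta-\xi\cdot y(\theta)\big)\,d\theta .$$
The terms with $m=0$ sum to $\hat p(\xi)$, by (S.3).

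For each $\eta$ and $m\ne0$, at most $D$ vectors $\xi\in\mathcal E$ occur, and they satisfy $\langle\xi\rangle\le K|m|$. For large $M$, the derivative of the phase is therefore at least $M|m|/2$ in absolute value. Its second and third derivatives are at most $K|m|$. Two integrations by parts bound the integral by $K(M|m|)^{-2}$, with $K$ independent of $M$ and $m$. Hence
$$\|\nu_M-p\|\le KM^{-2}\sum_{m\ge1}m^{-3/2}.$$
Fix $M$ so that this is at most $\varepsilon$.

**Step 4: exact correction.** Apply Lemma S2 to $\nu-\nu_M$, whose norm is at most $2\varepsilon$, and set
$$w(\theta,v')=W(\theta,M\theta,v')+\sum_{j=1}^N\chi_j(\theta)\,w_j(M\theta,v').$$
Then $w\ge\kappa/2-2qK_0\varepsilon=\kappa/4$. Also $\|w\|_*<\infty$, since finiteness of this norm is preserved by integer dilations and by multiplication by smooth functions.

On $I_j$ we have $X=A(M\theta,v')+y_j$. By (S.2), the $j$th summand is therefore pushed forward to $(v\mapsto Av+y_j)_\#w_j$. It follows that $X_\#w\sim\nu$, and in particular $\int w=1$. With $H$ from Lemma S3, the map $\phi=\tau\circ X\circ H$ is Lipschitz and has strength $t$ for $C$. ∎

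### S3. Proof of Theorem 3

In this section, constants depend only on $t$ and $B$.

**Lower bound.** Let $\phi$ have strength $t$ and partial derivatives bounded by $L>0$. Put $q=\lfloor t/2\rfloor$ and $D=\binom dq$. For $|S|=q$, let $h_S=\prod_{i\in S}\phi_i$. The Gram matrix of these functions depends only on margins of order at most $t$, so it can be computed under $C$.

Given the factors, the coordinates $U_i$ are independent, with variances at least $1/(12B)$. Expand each $U_i$ around its conditional mean. The products of $q$ centered variables are orthogonal to each other and to the products of lower degree. Thus, with $\sigma=(12B)^{-q}$,
$$\Big\|\sum_Sa_Sh_S\Big\|_2^2\ge\sigma\sum_Sa_S^2\qquad\text{for all real }a_S. \tag{S.4}$$

Put $\lambda=qL/\sqrt\sigma$. Let $\mathcal V$ be the span of the functions $\prod_l\cos(\pi\eta_lv_l)$, where $\eta$ has nonnegative integer entries with sum at most $\lambda k$. Then $\dim\mathcal V\le\{\mathrm e(1+\lambda)\}^k$. Every other frequency has $|\eta|^2\ge\lambda^2k$. Since $\|\nabla h_S\|_2^2\le kq^2L^2$, Parseval's identity gives $\operatorname{dist}(h_S,\mathcal V)^2\le\sigma/\pi^2$.

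The vectors $a$ with $\sum_Sa_Sh_S\perp\mathcal V$ form a space of dimension at least $D-\dim\mathcal V$. Summing (S.4) over an orthonormal basis of this space gives
$$\sigma(D-\dim\mathcal V)\le\sum_S\operatorname{dist}(h_S,\mathcal V)^2\le D\sigma/\pi^2 .$$
Hence $\{\mathrm e(1+\lambda)\}^k\ge D/2\ge(d/q)^q/2$, which proves the lower bound.

**Upper bound.** Put $j=\lfloor(k-2t)/6\rfloor$, so that $j\ge k/12$. Split the latent vector into blocks $(v,v',z)$ of sizes
$$k_1=t-1+j,\qquad k_2=k-2t-j\ge5j,\qquad t+1 .$$

**Step 1: compressing the factors.** Let $\psi_0,\psi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|\psi_\ell\|_\infty=\sqrt{2\ell+1}$. For a function $F$ on $[0,1]^S$, define the Hilbert norm
$$\|F\|_H^2=\sum_\ell\prod_{i\in S}(1+\ell_i)^{8t}\,\Big\langle F,\bigotimes_{i\in S}\psi_{\ell_i}\Big\rangle^2 .$$
It is multiplicative on tensor products. The operator $-\partial_u\,u(1-u)\,\partial_u$ is symmetric on $C^2[0,1]$, and $\psi_\ell$ has eigenvalue $\ell(\ell+1)$. Applying it $2t$ times shows that $\|f_i(\cdot\mid x)\|_H\le K$.

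We use a randomly shifted lattice construction. Let $J$ be an $m\times k_2$ matrix with independent entries uniform on $\{1,\dots,R\}$, and let $y$ be an independent uniform point of $\mathbb T^m$. For $|S|\le t$, set
$$F_S(x)=\bigotimes_{i\in S}f_i(\cdot\mid\tau(x)),\qquad \bar c_S=\int F_S(Jv'+y)\,dv' .$$
The mean of $F_S$ over $\mathbb T^m$ is the marginal density $c_S$. For $\xi\in\mathbb Z^m\setminus\{0\}$, we have $P(J^\top\xi=0)\le R^{-k_2}$. Parseval's identity in $y$ therefore gives
$$E\|\bar c_S-c_S\|_H^2=\sum_{\xi\ne0}\|\hat F_S(\xi)\|_H^2\,P(J^\top\xi=0)\le KR^{-k_2}.$$
Take $R=\lceil K_1d^{t/j}\rceil$, where $K_1\ge1$ is chosen below. There are at most $d^t$ nonempty sets $S$. Hence some choice of $(J,y)$ satisfies
$$\max_{|S|\le t}\|\bar c_S-c_S\|_H\le KK_1^{-1/2}d^{-2t}. \tag{S.5}$$

**Step 2: the required correction.** Put $\Gamma_\emptyset=\bar c_\emptyset=1$, and define $\Gamma_S$ recursively for $|S|\le t$ by
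$$c_S=\sum_{T\subset S}\Gamma_T\otimes\bar c_{S\setminus T}. \tag{S.6}$$
By induction, $\|\Gamma_S\|_H$ obeys the bound (S.5) for nonempty $S$, with a larger $K$. Integrate (S.6) in one variable $u_i$ and subtract (S.6) for $S\setminus\{i\}$. A second induction then gives $\int\Gamma_S\,du_i=0$ for $i\in S$.

Consequently $\Gamma_T=\sum_\ell b_{T,\ell}\bigotimes_{i\in T}\psi_{\ell_i}$, where all $\ell_i\ge1$. Write $\bar\ell=\prod_i\ell_i$. Given $\varepsilon\in(0,1)$, we can choose $K_1$ so that
$$|b_{T,\ell}|\le(\varepsilon/2)^td^{-2t}\,\bar\ell^{-4t}. \tag{S.7}$$

**Step 3: realizing the correction.** For each $1\le q\le t$, fix Lipschitz functions $\omega_{q,1},\dots,\omega_{q,q}$ on $[0,1]^{t+1}$ that vanish on the boundary and satisfy
$$\int\prod_{r\in I}\omega_{q,r}=\mathbf 1\{|I|=q\}\qquad\text{for nonempty }I\subset\{1,\dots,q\}.$$
To obtain them, take disjoint translates of one nonnegative bump, indexed by the sign vectors in $\{\pm1\}^q$ with product one. Let $\omega_{q,r}$ carry the $r$th sign on each translate, and normalize.

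Give each nonempty $T$ with $|T|\le t$ its own cube of side $1/d$ in $[0,1]^t$. For each $T$, divide the last coordinate of $z$ into intervals of lengths
$$\lambda_\ell=\prod_{i\in T}\frac1{\ell_i(\ell_i+1)}\ge2^{-t}\bar\ell^{-2},$$
which sum to one. This gives boxes $Q_{T,\ell}$ with disjoint interiors and volumes $d^{-t}\lambda_\ell$. Let $q=|T|$ and $a=(|b_{T,\ell}|d^t/\lambda_\ell)^{1/q}$. Since $4t-2\ge3t$, (S.7) gives $a\le\varepsilon d^{-1}\bar\ell^{-3}$.

If $i$ is the $r$th element of $T$, define on $Q_{T,\ell}$
$$g_i(u,z)=\pm a\,\psi_{\ell_i}(u)\,\omega_{q,r}(\tilde z),$$
where $\tilde z$ is $z$ rescaled to the unit cube. Use the sign of $b_{T,\ell}$ for $r=1$ and the plus sign otherwise. Elsewhere, set $g_i=0$.

The bound on $a$ shows that $|g_i|$ and its Lipschitz constant in $z$ are at most $K\varepsilon$. Fix $\varepsilon$ so that $K\varepsilon\le1/(2B)$. By construction,
$$\int g_i(u,z)\,du=0,\qquad \int\prod_{i\in T}g_i(u_i,z)\,dz=\Gamma_T(u_T)\quad(1\le|T|\le t).$$
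Thus
$$\tilde f_i(u\mid v',z)=f_i\big(u\mid\tau(Jv'+y)\big)+g_i(u,z)$$
is a probability density bounded below by $1/(2B)$. Expanding the product and using (S.6), we obtain
$$\iint\prod_{i\in S}\tilde f_i(u_i\mid v',z)\,dv'\,dz=c_S(u_S)\qquad(|S|\le t). \tag{S.8}$$

**Step 4: the noise.** Put $R_1=\lfloor d^{t/j}\rfloor+1$. We choose $a_1,\dots,a_d\in\{1,\dots,R_1\}^{k_1}$ so that any $t$ of them are linearly independent. The Gilbert–Varshamov greedy argument applies: each new vector must avoid at most $d^{t-1}$ subspaces, each containing at most $R_1^{t-1}$ of the $R_1^{t-1+j}$ candidates. The variables $\tau(a_i\cdot v)$ are then uniform and $t$-wise independent.

Let $\phi_i(v,v',z)$ be the quantile of $\tilde f_i(\cdot\mid v',z)$ at level $\tau(a_i\cdot v)$. By (S.8), $\phi$ has strength $t$. Each conditional distribution function increases at rate at least $1/(2B)$. The partial derivatives of $\phi_i$ in the three blocks are therefore bounded by $4BR_1$, $4B^2R$ and $1$, respectively. Each is at most $Kd^{t/j}\le Kd^{12t/k}$. ∎

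### S4. Proof of Theorem 4

The covariance calculation follows Tang (1993) and Owen (1994); see also He and Qian (2014). We give it for square-integrable functions.

Let $f=\Psi\circ\phi$ have ANOVA components $f_J$, for $J\subset\{1,\dots,k\}$. Let $P_r$ average a function over each of the $r$ equal intervals of $[0,1]$. In one column, the entries of two distinct rows are linked by a Markov operator. This operator is $M_0$ if their symbols differ and $M_1$ if they agree. Both fix constants, and on functions of mean zero,
$$M_0=-\frac{P_s}{s-1},\qquad M_1=P_s-\frac{P_n-P_s}{n/s-1}.$$
Since columns are randomized independently, distinct ANOVA components contribute uncorrelated errors. Thus
$$n\operatorname{var}(\hat\mu_n)=\sum_{J\ne\emptyset}\langle f_J,(I+T_J)f_J\rangle,\qquad T_J=\frac1n\sum_{a\ne a'}\bigotimes_{l\in J}M_{\mathbf 1\{a_l=a'_l\}}. \tag{S.9}$$
Here $a,a'$ run over the rows of the array. Each term of the sum over $J$ is $n$ times a variance, and so is nonnegative.

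*Part 1.* Every design point is uniform, so Definitions 1 and 2 give $f\in L^2$ and $E\hat\mu_n=\mu$. For $k=t$ the array is a full factorial, and $T_J$ is the restriction of
$$\big(M_1+(s-1)M_0\big)^{\otimes t}-M_1^{\otimes t}.$$
The operator $M_1+(s-1)M_0$ multiplies constants by $s$. On functions of mean zero it has norm at most $1/(s^{t-1}-1)$. Hence $\|T_J\|\le3$ for $J\ne\emptyset$.

The design integrates the step function $P_s^{\otimes t}f$ exactly. Applying (S.9) to the remainder gives
$$\operatorname{var}(\hat\mu_n)\le4n^{-1}\|f-P_s^{\otimes t}f\|_2^2 .$$
The norm tends to zero for every $f\in L^2$. It is $O(1/s)=O(n^{-1/t})$ when $f$ is Lipschitz.

*Part 2.* Let $|J|>t$. Two distinct rows agree in fewer than $t$ columns. At most $s^{t-r}$ rows agree with a given row on a specified set of $r<t$ columns. Each column of disagreement contributes a factor of norm at most $1/(s-1)$. Hence $\|T_J\|=O(s^{t-|J|})\to0$, and (S.9) gives
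$$\liminf n\operatorname{var}(\hat\mu_n)\ge\sum_{|J|>t}\|f_J\|_2^2 .$$

Suppose that the conclusion fails. Then, for every polynomial $P$ and every $|S|=t$, the function $P(\phi_S)$ has no ANOVA component of order above $t$. Its mixed derivative in any $t+1$ distinct variables therefore vanishes.

Let $N_i=\{l:\partial_l\phi_i\not\equiv0\}$. Since $\phi(V)$ has a density, Sard's theorem shows that $D\phi$ has rank $d$ somewhere. By analyticity, there is a point $v^0$ at which the rank is $d$ and $\partial_l\phi_i(v^0)\ne0$ for all $i$ and all $l\in N_i$. Take
$$P(u_S)=\Big(\sum_{i\in S}\lambda_i\big(u_i-\phi_i(v^0)\big)\Big)^{t+1}.$$
For $|J|=t+1$, the mixed derivative of $P(\phi_S)$ at $v^0$ in the variables $J$ equals
$$(t+1)!\prod_{l\in J}\ \sum_{i\in S}\lambda_i\,\partial_l\phi_i(v^0).$$
It vanishes for all $\lambda$, so $\bigcup_{i\in S}N_i$ has at most $t$ elements.

A nonzero $d\times d$ minor of $D\phi(v^0)$ provides an injection $\pi$ with $\pi(i)\in N_i$. Thus $\bigcup_{i\in S}N_i=\pi(S)$ whenever $|S|=t$. Since $t<d$, intersecting over the sets $S$ that contain $i$ gives $N_i=\{\pi(i)\}$. Each $\phi_i$ is then a function of its own latent variable, and the coordinates of $\phi(V)$ are independent. This is a contradiction. ∎
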